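\documentclass[draftclsnofoot, onecolumn, journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cX}{{\mathcal X}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Optimal Rates for Control-Oriented Learning on the Fly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

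\begin{abstract}
This paper determines how accurately an unknown control-affine system can be steered in its myopically best direction when the state is sampled with period $\varepsilon$. Ornik, Israel, and Topcu guaranteed suboptimality of order $\varepsilon^{1/2}$ at every instant of a single run. Under the same regularity assumptions, we give a randomized algorithm that attains order $\varepsilon^{3/5}$, up to a logarithmic factor, with high probability. On a bounded state space the guarantee covers an infinite run. We prove a lower bound that matches our finite-horizon guarantee up to an absolute constant, in the sampling period, the number of inputs, the horizon, and the confidence level. It also shows that no deterministic controller can improve the exponent $1/2$ in general. For goodness functions that are concave in the velocity, we give a deterministic algorithm with suboptimality of order $\varepsilon$, and prove that its dependence on the number of inputs is optimal among deterministic controllers.
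\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{vehicle} that is badly damaged in flight must be controlled before anyone has had time to model it. The only way to find out how it now responds is to try different inputs, and every such trial is part of the one run that matters. A useful guarantee must therefore hold at every instant, including those spent on learning.

Ornik, Israel, and Topcu \cite{OIT} formalized this task as \emph{myopic control}; see also the journal version \cite{OCIT}. A goodness function rates the current velocity of the system, and the controller should keep that rating close to the best available one. Their algorithm perturbs a nominal input by wiggles of size $\delta$, each held for time $\varepsilon$. Their main theorem bounds the suboptimality by a learning error of order $\varepsilon/\delta$ plus a wiggling cost of order $\delta$, which gives order $\varepsilon^{1/2}$ at best.

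The same learning error appears in the extension to imperfect observations \cite{Ge} and in the recent application to reachable paths \cite{Meng}. Other work on control on the fly provides guarantees of a different kind. The bounds of \cite{Dje} use measurements of the state derivative and depend on how informative the collected data happen to be, while \cite{Vin} bounds a regret averaged over time. We are not aware of an earlier improvement of the rate $\varepsilon^{1/2}$ in the setting of \cite{OIT}, or of a lower bound for it.

We provide both. The following table gives the order of suboptimality for a system with $m$ inputs on a horizon $T$, with the regularity constants held fixed.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline
Result & Goodness function & Guarantee & Order \\
\hline
\cite[Theorem 18]{OIT} & Lipschitz & deterministic & $m^{11/4}\varepsilon^{1/2}$ \\
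Theorems \ref{main}, \ref{lower} & Lipschitz & deterministic & $m^{3/2}\varepsilon^{1/2}$ \\
Theorems \ref{main}, \ref{lower} & Lipschitz & probability $1-p$ & $m^{8/5}\big(m+\ln\frac{T}{p\varepsilon}\big)^{1/5}\varepsilon^{3/5}$ \\
Theorems \ref{concave}, \ref{lowerconc} & Lipschitz, concave & deterministic & $m^{3}\varepsilon$ \\
\hline
\end{tabular}
\end{center}

Each of the last three rows is an upper bound with a matching lower bound; the third applies whenever it is smaller than the second.

Two mechanisms produce the better exponents. First, the learning error comes mostly from the change in the dynamics between consecutive measurements. If the sign of a wiggle is random, this error has mean zero and can be reduced by averaging. Second, under concavity the learned model need not be uniformly accurate. It is enough for the error at each input to be a fraction of that input's suboptimality, and we show that this property can be maintained using nearly optimal inputs alone.

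Several of our tools have a long history. Random-sign perturbations are the basis of simultaneous perturbation methods \cite{Spall}. Their use against arbitrary bounded disturbances, including in tracking problems, was developed by Granichin and coauthors \cite{Gra02,GraAme}. Choosing experiments by maximizing a determinant is standard in optimal design \cite{KW} and underlies barycentric spanners \cite{AK}, and designs on sets of nearly optimal actions appear in elimination algorithms for linear bandits \cite{LS}. Our design differs in accounting for the age of each measurement. The main lower bound uses classical testing inequalities \cite{Tsy} and, as in \cite{BGZ}, concatenates independent hard episodes.

Section \ref{probdef} states the problem, and Section \ref{algs} describes the two algorithms. Section \ref{bounds} gives their performance bounds, which Section \ref{limits} shows to be optimal. Section \ref{future} lists open questions, and Section \ref{concl} concludes. The proofs of the upper and lower bounds are in Appendices \ref{proofs} and \ref{lowproofs}, respectively.

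\emph{Notation.} We write $\|\cdot\|$ for the Euclidean, Hilbert space, or operator norm, and $\|\cdot\|_1$ for the $1$-norm. The coordinate vectors are $e_i$, and $\mathbf 1=(1,\ldots,1)$. For $s\in\RR$, $s_+=\max(s,0)$.

\section{Problem Definition}
\label{probdef}

Following \cite{OIT}, consider the system
\begin{equation}
\label{sys}
\dot x=v_x(u):=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad u\in\cU=[-1,1]^m,
\end{equation}
whose trajectories remain in $\cX\subseteq\RR^n$. The fields $f,g_1,\ldots,g_m$ are unknown. Each has norm at most $M_0$ and Lipschitz constant at most $M_1$, where $M_0,M_1>0$ are known. We call such a system \emph{admissible}. The solution from $x$ under a constant input $u$ is $\phi_u(\cdot,x)$, and $x(\cdot)$ is the trajectory of the actual run.

A known goodness function $G(\phi,v)$ rates a velocity $v\in\RR^n$, given the past trajectory $\phi$. As in \cite[Definition 14]{OIT}, it has a Lipschitz constant $L>0$:
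\[
|G(\phi_1|_{[0,t]},v)-G(\phi_2|_{[0,s]},v')|\leq L\Big(|t-s|+\max_{\tau\leq\min(t,s)}\|\phi_1(\tau)-\phi_2(\tau)\|+\|v-v'\|\Big).
\]
Write $G_t=G(x|_{[0,t]},\cdot)$. The suboptimality of an input $u$ at time $t$, and that of the applied input, are
\[
\Delta_t(u)=\max_{u'\in\cU}G_t(v_{x(t)}(u'))-G_t(v_{x(t)}(u)),\qquad \Delta(t)=\Delta_t(u(t)).
\]

\begin{definition}
\label{sampled}
A \emph{sampled controller} applies a constant input $u^{(k)}\in\cU$ during each period $[k\varepsilon,(k+1)\varepsilon)$. This input is a measurable function of a random seed and of $x(j\varepsilon)$ and $G_{j\varepsilon}$ for $j\leq k$. The controller is \emph{deterministic} if it ignores the seed.
\end{definition}

The algorithm of \cite{OIT} is a deterministic sampled controller. When a sampled controller applies $u$ for one period from $x$, it observes the \emph{response}
\[
Y_x(u)=(\phi_u(\varepsilon,x)-x)/\varepsilon .
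\]
We use three abbreviations throughout:
\[
V=(m+1)M_0,\qquad h=(m+1)M_1\varepsilon,\qquad t_0=(m+1)\varepsilon .
\]
Thus $V$ bounds the speed of the system, and $h$ is the sampling period in dimensionless form.

\begin{problem}[Uniform Myopic Control Problem]
\label{prob}
Given $T\in[t_0,\infty]$ and $p\in[0,1/2]$, find the smallest $\eta$ with the following property. For every $G$ with Lipschitz constant $L$, there is a sampled controller that, on every admissible system and from every initial state, satisfies
\[
\PP\big(\Delta(t)\leq\eta\text{ for all }t\in[t_0,T]\big)\geq 1-p .
\]
\end{problem}

In this notation, \cite[Theorem 18]{OIT} guarantees, for any wiggle size $\delta\in(0,1]$ and all $t\geq t_0$, that
\begin{equation}
\label{old}
\Delta(t)\leq 6L(M_0+1)(M_1+1)(m+1)^3\Big(1+\frac{4m^{3/2}}{\delta}\Big)\varepsilon+LV\delta .
\end{equation}
For every $\delta$, the right-hand side is at least $9LVm^{3/4}\sqrt{(m+1)h}$. It therefore exceeds the trivial bound $2LV$ unless
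\begin{equation}
\label{small}
h\leq (m+1)^{-2}.
\end{equation}
We assume \eqref{small} from now on.

\section{Learn-Control Algorithms}
\label{algs}

Both algorithms begin with the same \emph{start-up}. During $[0,t_0)$ they apply $0,e_1,\ldots,e_m$ for one period each, and record the responses $y^0,y^1,\ldots,y^m$. Ties in maximizations are broken by a fixed rule.

\subsection{General Goodness Functions}

Algorithm \ref{alg1} has a wiggle size $\delta\in(0,1]$ and an integer averaging length $N\geq1$. It learns on two time scales. The current velocity is read from the latest response, while each $g_i$ is estimated from $N$ wiggles with independent signs. One pass through the outer loop, which lasts $2mN$ periods, is called a \emph{block}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{p{0.95\columnwidth}}
\hline
\vspace{-8pt}\begin{algorithm}\label{alg1}\ \end{algorithm}\\[-8pt]
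\hline
1 \quad Run the start-up. Set $\hat g_i:=y^i-y^0$ for all $i$, and create an empty table. \\
2 \quad \textbf{repeat} \\
3 \quad\qquad Let $\xi$ be the current state. \\
4 \quad\qquad \textbf{for} $r=1,\ldots,N$ and $i=1,\ldots,m$ \\
5 \quad\qquad\qquad With $u^-$ and $y^-$ the latest input and response, set $\tilde v(u):=y^-+\sum_j\hat g_j(u_j-u^-_j)$. \\
6 \quad\qquad\qquad With $t$ the current time, take $u^*\in\argmax_{u\in\cU}G_t(\tilde v(u))$. \\
7 \quad\qquad\qquad Obtain $\bar u$ by clipping the $i$-th coordinate of $u^*$ to $[-1+\delta,1-\delta]$. \\
8 \quad\qquad\qquad Apply $\bar u$ for one period, with response $y$. \\
9 \quad\qquad\qquad Draw a fresh uniform sign $\sigma$. Apply $\bar u+\sigma\delta e_i$ for one period, with response $y'$. \\
10 \quad\qquad\qquad $b_{r,i}:=\sigma(y'-y)/\delta$ \\
11 \quad\qquad \textbf{end for} \\
12 \quad\qquad \textbf{if} the table has an entry $(\xi',\hat g')$ with $\|\xi-\xi'\|\leq V\varepsilon$, set $\hat g:=\hat g'$; \\
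13 \quad\qquad \textbf{else} set $\hat g_i:=\frac1N\sum_r b_{r,i}$ for all $i$, and add $(\xi,\hat g)$ to the table. \\
14 \quad \textbf{until} the run ends \\
\hline
\end{tabular}
\end{table}

The table matters only for long runs. Every new average has a small chance of being inaccurate, and reusing stored estimates ensures that only finitely many such chances are taken on a bounded state space.

\subsection{Concave Goodness Functions}

Suppose that $G(\phi,\cdot)$ is concave for every $\phi$. This covers goodness functions affine in the velocity, minima of such functions, and the negative distance to a desired velocity. Algorithm \ref{alg2} then experiments throughout the set of inputs that appear nearly optimal, instead of using wiggles of a fixed size.

Let $d=m+1$ and $\hat u=(1,u)\in\RR^d$. On $[0,2d]$ define $\chi_0=0$ and $\chi_j(\tau)=\min\{1,(\tau-j+1)_+\}$ for $1\leq j\leq 2d$. In the Hilbert space $\cH=\RR^d\oplus L^2([0,2d],\RR^d)$, put
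\[
\Phi_j(u)=(\hat u/h,\ \chi_j\hat u),\qquad 0\leq j\leq 2d .
\]
For $j\geq1$, this vector represents applying $u$ in the $j$-th period of a cycle. Its second component records the sensitivity of that measurement to later changes in the dynamics. The vector $\Phi_0(u)$ represents the velocity under $u$ at the end of the cycle.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\centering
\begin{tabular}{p{0.95\columnwidth}}
\hline
\vspace{-8pt}\begin{algorithm}\label{alg2}\ \end{algorithm}\\[-8pt]
\hline
1 \quad Run the start-up. Set $\tilde v(u):=y^0+\sum_i(y^i-y^0)u_i$ and $\eta:=120Ld(Vh+\varepsilon)$. \\
2 \quad \textbf{repeat} \\
3 \quad\qquad With $t$ the current time, set $\cK:=\{u\in\cU~|~G_t(\tilde v(u))\geq\max_{u'\in\cU}G_t(\tilde v(u'))-\eta\}$. \\
4 \quad\qquad Choose $u^1,\ldots,u^{2d}\in\cK$ maximizing the Gram determinant of $\Phi_1(u^1),\ldots,\Phi_{2d}(u^{2d})$. \\
5 \quad\qquad Apply $u^1,\ldots,u^{2d}$ in this order for one period each, with responses $y^1,\ldots,y^{2d}$. \\
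6 \quad\qquad Set $\tilde v(u):=\sum_j\lambda_j(u)y^j$, where $\lambda(u)\in\RR^{2d}$ minimizes $\|\Phi_0(u)-\sum_j\lambda_j\Phi_j(u^j)\|$. \\
7 \quad \textbf{until} the run ends \\
\hline
\end{tabular}
\end{table}

\section{Performance Bounds}
\label{bounds}

Let $R\in(0,\infty]$ be the radius of a ball containing $\cX$. For $T$ and $p$ as in Problem \ref{prob}, define
\begin{equation}
\label{theta}
Q=\min\Big\{\frac T\varepsilon,\Big(1+\frac{2R}{V\varepsilon}\Big)^n\Big\},\qquad
\Lambda=\ln\frac Qp,\qquad
\theta=\min\Big\{h^{1/2},\big((m+\Lambda)h^3\big)^{1/5}\Big\}.
\end{equation}
We allow $\Lambda=\infty$. By \eqref{small},
\begin{equation}
\label{range}
mh\leq\theta\leq h^{1/2}\leq 1/(m+1).
\end{equation}

\subsection{Learning}

We first collect the elementary consequences of the regularity assumptions. Parts (i) and (iv) below are close to \cite[Lemma 12]{OIT}. Part (v) says that the error a wiggle causes by deflecting the trajectory is proportional to the size of the wiggle, so dividing by $\delta$ does not amplify it.

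\begin{lemma}
\label{basic}
Let $u,u'\in\cU$, $s,t\geq0$, and $k=|t-s|/\varepsilon$.
\begin{enumerate}[(i)]
\item $\|x(t)-x(s)\|\leq kV\varepsilon$. Between any two states at most this far apart, each of $f,g_i$ changes by at most $kM_0h$, and $v_x(u)$ changes by at most $kVh$.
\item $|\Delta_t(u)-\Delta_s(u')|\leq 2kL(Vh+\varepsilon)+LM_0\|u-u'\|_1$.
\item The start-up gives $\|y^0-f(x(t_0))\|\leq 2M_0h$ and $\|y^i-y^0-g_i(x(t_0))\|\leq 6M_0h$.
\item If $x'=\phi_u(\varepsilon,x)$, then $\|Y_x(u)-v_{x'}(u)\|\leq Vh/2$ and $\|Y_{x'}(u)-Y_x(u)\|\leq Vh$.
\item $\|Y_x(u)-Y_x(u')-v_x(u)+v_x(u')\|\leq\frac32M_0h\|u-u'\|_1$.
\end{enumerate}
\end{lemma}

\begin{theorem}
\label{learn1}
In Algorithm \ref{alg1}, let $\cE(t)=\sum_i\|\hat g_i-g_i(x(t))\|$, where $\hat g$ is the estimate in use at time $t$. Then
\[
\cE(t)\leq 9mNVh+\kappa Vh/\delta\qquad\text{for all }t\in[t_0,T].
\]
This holds for every sequence of signs with $\kappa=m$, and with probability at least $1-p$ with $\kappa=\sqrt{2m(m+\Lambda)/N}$.
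\end{theorem}

The next result concerns one cycle of Algorithm \ref{alg2}. The velocity under a fixed input can change by $2dVh$ during a cycle. Whatever the shape of $\cK$, the learning error on $\cK$ is at most three times that amount.

\begin{theorem}
\label{learn2}
Let $\cK\subseteq\cU$ be any nonempty compact set, and suppose that lines 4--6 of Algorithm \ref{alg2} end at time $t'$. Then the new model $\tilde v$ is affine, and
\[
\|\tilde v(u)-v_{x(t')}(u)\|\leq 6dVh\qquad\text{for all }u\in\cK .
\]
\end{theorem}

\subsection{Control}

Longer averaging in Algorithm \ref{alg1} reduces the random error, but makes the estimates older. Balancing these two effects against the cost of wiggling gives our main result.

\begin{theorem}
\label{main}
Under either alternative for $\kappa$ in Theorem \ref{learn1}, Algorithm \ref{alg1} satisfies
\begin{equation}
\label{general}
\Delta(t)\leq L\big(41mNVh+4\kappa Vh/\delta+2M_0\delta+4\varepsilon\big)\qquad\text{for all }t\in[t_0,T].
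\end{equation}
In particular, take $\delta=m\theta$ and $N=\lceil\theta/(mh)\rceil$. Then, with probability at least $1-p$,
\begin{equation}
\label{tuned}
\Delta(t)\leq 90\,LV\min\Big\{h^{1/2},\big((m+\Lambda)h^3\big)^{1/5}\Big\}+4L\varepsilon\qquad\text{for all }t\in[t_0,T].
\end{equation}
If the minimum equals $h^{1/2}$, then \eqref{tuned} holds for every sequence of signs.
\end{theorem}

With $N=1$ and $\kappa=m$, the deterministic bound \eqref{general} is smaller than \eqref{old} for every $\delta$. If $p>0$ and at least one of $T$ and $R$ is finite, then \eqref{tuned} is $O(\varepsilon^{3/5}\ln^{1/5}(1/\varepsilon))$ as $\varepsilon\to0$. On a compact state space, the improved exponent thus holds over the same infinite time interval as \eqref{old}. Even on the exceptional event, \eqref{general} with $\kappa=m$ limits the suboptimality to $O(\varepsilon^{2/5})$.

\begin{theorem}
\label{concave}
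If $G(\phi,\cdot)$ is concave for every $\phi$, then Algorithm \ref{alg2} satisfies
\[
\Delta(t)\leq 244\,L(m+1)(Vh+\varepsilon)\qquad\text{for all }t\geq t_0 .
\]
\end{theorem}

\begin{example}
The Van der Pol example of \cite{OIT} has a goodness function linear in the velocity, with $m=1$, $M_0=250$, $M_1=99$, and $L=29$. With these constants, \eqref{old} cannot certify $\Delta(t)\leq1$ unless $\varepsilon<1.3\cdot10^{-13}$. Theorem \ref{concave} certifies it for $\varepsilon=7\cdot10^{-10}$.
\end{example}

\begin{remark}
A bounded Lipschitz disturbance depending on time and state can be handled by appending time to the state, as in \cite[Section VII]{OIT}. Both theorems then apply with the constants of the enlarged system and $Q=T/\varepsilon$. For the probabilistic statement, the disturbance function must be chosen independently of the signs.
\end{remark}

\section{Limits of Performance}
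\label{limits}

We now show that no sampled controller improves on \eqref{tuned} by more than an absolute constant factor. The hard systems have an input that is usually optimal and is costly to leave. From time to time a distant input, identified by a hidden vector of signs, becomes slightly better. The controller has to find that input while making only small wiggles, whose effect is masked by small fluctuations of the vector fields.

\begin{theorem}
\label{lower}
Let $n\geq2$, $\cX=\RR^n$, $p\in[0,1/2]$, and $2^{28}\varepsilon h^{-2/3}\leq T<\infty$, so that $\Lambda=\ln(T/(p\varepsilon))$. There are an initial state and a goodness function with Lipschitz constant $L$, depending only on $v$, with the following property. For every sampled controller, there is an admissible system on which
\[
\PP\big(\Delta(t)\leq10^{-6}LV\theta\text{ for all }t\in[t_0,T]\big)<1-p .
\]
\end{theorem}

For any fixed $T>0$, the condition on the horizon holds once $\varepsilon$ is small enough. Taking $p=0$ shows that every deterministic controller exceeds $10^{-6}LVh^{1/2}$ on some system. Hence the exponent $1/2$ can be improved for general $G$ only by allowing a positive probability of failure.

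\begin{remark}
The term $L\varepsilon$ is also necessary if $\varepsilon\leq2M_0$. Let $g_1=M_0e_1$, let all other fields vanish, and take $G(\phi|_{[0,t]},v)=-L|v_1-\dist(t,\varepsilon\mathbb Z)|$. The best value is always $0$, while a constant input loses at least $L\varepsilon/4$ at the start or the midpoint of its period. Under this condition and those of Theorem \ref{lower}, the answer to Problem \ref{prob} is therefore $L(V\theta+\varepsilon)$, up to absolute constant factors.
\end{remark}

The goodness function in this remark is concave in $v$, so the order $\varepsilon$ in Theorem \ref{concave} cannot be improved, even with randomization. The next result matches the term $L(m+1)Vh=L(m+1)^3M_0M_1\varepsilon$, which dominates that bound whenever $(m+1)^2M_0M_1\geq1$.

\begin{theorem}
\label{lowerconc}
Let $n\geq2$, $\cX=\RR^n$, and $G(\phi,v)=L(v_1+v_2)/2$. For every deterministic sampled controller, there are an admissible system and a time $t\geq t_0$ with $\Delta(t)\geq L(m+1)Vh/1152$.
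\end{theorem}

These lower bounds rely on the sampled observations of Definition \ref{sampled}. A controller with exact access to $\dot x$ could recover $g_i$ from the jump in velocity caused by an arbitrarily small wiggle. Our upper bounds do not require such access.

\section{Future Work}
\label{future}

Three questions remain open.
\begin{itemize}
\item We treat the optimization steps as exact and instantaneous, as does \cite{OIT}. The determinant maximization in Algorithm \ref{alg2} may be expensive for large $m$, and we have not analyzed approximate versions of it.
\item For $T=\infty$, we do not know whether the packing number in \eqref{theta} gives the optimal dependence on the geometry of $\cX$.
\item All samples in this paper are exact. The optimal rates under the observation errors of \cite{Ge} are not determined here.
\end{itemize}

\section{Conclusion}
\label{concl}

The best accuracy of sampled myopic control depends on whether the controller may randomize and whether the goodness function is concave. For general Lipschitz goodness functions, the optimal exponent of the sampling period is $1/2$ for deterministic controllers and $3/5$ for randomized ones. Concavity in the velocity raises it to $1$. Each rate is attained during a single run, at every instant after the first $m+1$ sampling periods.

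\appendices

\section{Proofs of Performance Bounds}
\label{proofs}

\begin{proof}[Proof of Lemma \ref{basic}]
Part (i) follows from $\|\dot x\|\leq V$ and $M_1V\varepsilon=M_0h$.

For (ii), part (i) shows that $G_t(v_{x(t)}(u))$ changes by at most $kL(Vh+\varepsilon)$ between the two times, and so does its maximum over $u$. Changing the input changes the velocity by at most $M_0\|u-u'\|_1$.

During the start-up the speed is at most $2M_0$, so each field stays within $2M_0M_1t_0=2M_0h$ of its value at $x(t_0)$. Since $y^0$ is an average of $f$ and $y^i$ is an average of $f+g_i$, we obtain (iii). Part (iv) follows by averaging (i) over one period.

For (v), let $\phi=\phi_u(\cdot,x)$, $\psi=\phi_{u'}(\cdot,x)$, $a=h/\varepsilon$, and $b=M_0\|u-u'\|_1$. The map $x\mapsto v_x(u)$ is $a$-Lipschitz. Since $h\leq1$, Gr\"onwall's inequality gives $a\|\phi(t)-\psi(t)\|\leq b(e^{at}-1)\leq2abt$ on $[0,\varepsilon]$. Therefore
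\[
\dot\phi-\dot\psi-v_x(u)+v_x(u')=v_\phi(u)-v_\psi(u)+\sum_i\big(g_i(\psi)-g_i(x)\big)(u_i-u_i')
\]
has norm at most $2abt+abt$. Averaging over $[0,\varepsilon]$ proves the claim.
\end{proof}

The following estimate adapts the hyperbolic cosine method for vector martingales \cite{Pin} to a sum of norms.

\begin{lemma}
\label{conc}
Let $\sigma_1,\ldots,\sigma_{mN}$ be independent uniform signs. Let $w_k\in\RR^n$ be a function of $\sigma_1,\ldots,\sigma_{k-1}$ with $\|w_k\|\leq1$. Fix a partition of the indices into $m$ groups, and let $X_i$ be the sum of $\sigma_kw_k$ over the $i$-th group. Then, for $\Lambda\geq0$,
\[
\PP\Big(\sum_i\|X_i\|>\sqrt{2mN(m+\Lambda)}\Big)\leq e^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
For $\lambda>0$, the function $s\mapsto\cosh(\lambda\sqrt s)$ is convex on $[0,\infty)$, as its power series shows. Since $\|a\pm w\|^2=\|a\|^2+\|w\|^2\pm2a\cdot w$, the average of $\cosh(\lambda\|a\pm w\|)$ at fixed norms is largest when $a$ and $w$ are parallel. Thus
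\[
\tfrac12\cosh(\lambda\|a+w\|)+\tfrac12\cosh(\lambda\|a-w\|)\leq\cosh(\lambda\|a\|)\cosh(\lambda\|w\|).
\]
Each step changes the partial sum of only one group. Successive conditioning gives $\EE\prod_i\cosh(\lambda\|X_i\|)\leq(\cosh\lambda)^{mN}\leq e^{mN\lambda^2/2}$. The product is at least $2^{-m}\exp(\lambda\sum_i\|X_i\|)$. By Markov's inequality with $\lambda=s/(mN)$, we get $\PP(\sum_i\|X_i\|>s)\leq2^me^{-s^2/(2mN)}$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{learn1}]
Let $B=2mN$. In the first block, parts (i) and (iii) of Lemma \ref{basic} give $\cE(t)\leq m(6+B)M_0h\leq9mNVh$.

Consider lines 8--10 in a block starting at $\xi$. Let $x'$ be the state after line 8, and put $w=Y_{x'}(\bar u)-y$. This vector is determined before $\sigma$ is drawn, and $\|w\|\leq Vh$ by Lemma \ref{basic}(iv). We have
\[
b_{r,i}=\frac\sigma\delta\big(Y_{x'}(\bar u+\sigma\delta e_i)-Y_{x'}(\bar u)\big)+\frac{\sigma w}\delta .
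\]
By Lemma \ref{basic}(v), the first term is within $\frac32M_0h$ of $g_i(x')$, hence within $(B+\frac32)M_0h$ of $g_i(\xi)$. Let $X_i$ be the sum of $\sigma w/(Vh)$ over the $N$ wiggles of coordinate $i$ in this block. Then
\[
\Big\|\frac1N\sum_rb_{r,i}-g_i(\xi)\Big\|\leq\big(B+\tfrac32\big)M_0h+\frac{Vh}{N\delta}\|X_i\| .
\]

Every block after the first uses a table entry $(\xi,\hat g)$ such that the preceding block started within $V\varepsilon$ of $\xi$. While that entry is in use, the state is within $(2B+1)V\varepsilon$ of $\xi$. Since $3B+\frac52\leq9mN$, we obtain
\[
\cE(t)\leq9mNVh+\frac{Vh}{N\delta}\sum_i\|X_i\|,
\]
where the $X_i$ belong to the block that created the entry. The bound $\|X_i\|\leq N$ proves the claim for $\kappa=m$.

For the second claim we may assume $\Lambda<\infty$. Call a block \emph{new} if it executes line 13. Whether a block is new is determined at its start. Conditionally on the past at that moment, Lemma \ref{conc} shows that $\sum_i\|X_i\|>\sqrt{2mN(m+\Lambda)}$ has probability at most $e^{-\Lambda}$. At most $T/\varepsilon$ blocks start by time $T$. The starting states of new blocks are more than $V\varepsilon$ apart, so a comparison of volumes shows that there are at most $(1+2R/(V\varepsilon))^n$ new blocks. The probability that some new block starting by time $T$ violates the estimate is therefore at most
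\[
e^{-\Lambda}\sum_j\PP(\text{block $j$ is new and starts by time $T$})\leq Qe^{-\Lambda}=p .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{learn2}]
The functions $\chi_1,\ldots,\chi_{2d}$ are linearly independent, and the first coordinate of every $\hat u$ is $1$. Hence the vectors $\Psi_j=\Phi_j(u^j)$ are linearly independent. It follows that $\lambda(u)$ is unique and affine in $u$. Let $W$ be the span of the $\Psi_j$.

We first reduce the claim to a distance estimate in $\cH$. Let $t$ be the start of the cycle, and let $A(\tau)$ be the matrix with columns $f,g_1,\ldots,g_m$ evaluated at $x(t+\tau\varepsilon)$. Then $\|A\|\leq\sqrt dM_0$. By Lemma \ref{basic}(i), $A$ is Lipschitz with $\|A'\|\leq\sqrt dM_0h$ almost everywhere. Define a linear map $\cA:\cH\to\RR^n$ by
\[
\cA(b,\varphi)=hA(2d)b-\int_0^{2d}A'(\tau)\varphi(\tau)\,d\tau .
\]
The Cauchy--Schwarz inequality and $d\geq2$ give $\|\cA\|\leq M_0h\sqrt{d(2d+1)}\leq\sqrt{5/2}\,Vh$. We have $\cA\Phi_0(u)=v_{x(t')}(u)$, and integration by parts gives $\cA\Psi_j=\int_{j-1}^jA(\tau)\hat u^j\,d\tau=y^j$. Consequently,
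\begin{equation}
\label{distance}
\|\tilde v(u)-v_{x(t')}(u)\|\leq\sqrt{5/2}\,Vh\,\dist(\Phi_0(u),W).
\end{equation}

Let $W_j$ be the span of the $\Psi_l$ with $l\neq j$, and let $r_j=\dist(\Psi_j,W_j)$. The Gram determinant of all the vectors is $r_j^2$ times the positive Gram determinant of those with $l\neq j$. Maximality in line 4 thus implies
\begin{equation}
\label{exchange}
\dist(\Phi_j(u),W_j)\leq r_j\qquad\text{for all }u\in\cK\text{ and }1\leq j\leq2d .
\end{equation}

We claim that $r_j\leq2d$ for some $j$. Let $\Pi$ be the orthogonal projection of $\RR^{2d}$ onto $\{c~|~\sum_lc_l\hat u^l=0\}$. This subspace has dimension at least $d$, so $\sum_j\Pi_{jj}\geq d$. Define the linear map $B$ by $Be_l=\chi_l\hat u^l$. Its Hilbert--Schmidt norm satisfies
\[
\|B\|_{\rm HS}^2\leq d\sum_{l=1}^{2d}\big(2d-l+\tfrac13\big)\leq2d^3 .
\]
Since $\sum_l\Pi_{lj}\Psi_l=(0,B\Pi e_j)$ and $\Pi_{jj}\geq0$, we have $\Pi_{jj}r_j\leq\|B\Pi e_j\|$. Summing over $j$ gives
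\[
d\min_jr_j\leq\sum_j\|B\Pi e_j\|\leq\sqrt{2d}\,\|B\|_{\rm HS}\leq2d^2,
\]
as claimed.

For this $j$ and any $u\in\cK$, combine \eqref{exchange} with $\|\Phi_j(u)-\Phi_0(u)\|\leq\sqrt2\,d$ to get $\dist(\Phi_0(u),W)\leq(2+\sqrt2)d$. The theorem follows from \eqref{distance}, because $\sqrt{5/2}\,(2+\sqrt2)<6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let line 6 be executed at time $t$. By Lemma \ref{basic}(iv), the model in line 5 differs from $v_{x(t)}$ by at most $Vh/2+2\cE(t)$ on $\cU$. Since $u^*$ is optimal for this model, $\Delta_t(u^*)\leq L(Vh+4\cE(t))$. The next two inputs are within $2\delta$ of $u^*$ in the $1$-norm. By Lemma \ref{basic}(ii), for $s\in[t,t+2\varepsilon)$,
\[
\Delta(s)\leq L\big(5Vh+4\cE(t)+2M_0\delta+4\varepsilon\big).
\]
Theorem \ref{learn1} now gives \eqref{general}.

For the stated parameters, \eqref{range} gives $\delta\leq1$ and $\theta\leq mNh\leq2\theta$. If $\theta=h^{1/2}$, take $\kappa=m$, so that $\kappa h/\delta=\theta$. Otherwise $\theta^5=(m+\Lambda)h^3$, and the second choice of $\kappa$ gives
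\[
\frac{\kappa h}{\delta}\leq\sqrt{\frac{2(m+\Lambda)h^3}{\theta^3}}=\sqrt2\,\theta .
\]
Finally, $M_0\delta\leq V\theta$ and $82+4\sqrt2+2<90$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{concave}]
We show by induction that, at the start $t$ of every cycle,
\begin{equation}
\label{invariant}
L\|\tilde v(u)-v_{x(t)}(u)\|\leq\tfrac14\big(\Delta_t(u)+\eta\big)\qquad\text{for all }u\in\cU .
\end{equation}
At $t_0$, Lemma \ref{basic}(iii) bounds the left-hand side by $6LVh\leq\eta/4$.

Assume \eqref{invariant}, and let $F=\max_uG_t(v_{x(t)}(u))$. Then
\[
F-\tfrac54\Delta_t(u)-\tfrac\eta4\leq G_t(\tilde v(u))\leq F-\tfrac34\Delta_t(u)+\tfrac\eta4 .
\]
In particular, $\max_uG_t(\tilde v(u))$ is within $\eta/4$ of $F$. It follows that
\begin{equation}
\label{sandwich}
\{u\in\cU~|~\Delta_t(u)\leq2\eta/5\}\subseteq\cK\subseteq\{u\in\cU~|~\Delta_t(u)\leq2\eta\}.
\end{equation}
By Lemma \ref{basic}(ii), the suboptimality of a fixed input changes by at most $4dL(Vh+\varepsilon)=\eta/30$ during the cycle. Thus $\Delta(s)\leq2\eta+\eta/30=244Ld(Vh+\varepsilon)$ throughout the cycle.

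It remains to prove \eqref{invariant} at the end $t'$ of the cycle. Let $E=\tilde v-v_{x(t')}$ be the error of the new model. By Theorem \ref{learn2}, $E$ is affine and $L\|E\|\leq\eta/20$ on $\cK$. Choose $u^\circ$ with $\Delta_t(u^\circ)=0$. For $u\in\cU$, put
\[
\tau=\frac{2\eta}{2\eta+5\Delta_t(u)},\qquad u'=(1-\tau)u^\circ+\tau u .
\]
The function $\Delta_t$ is convex, so $\Delta_t(u')\leq\tau\Delta_t(u)\leq2\eta/5$. By \eqref{sandwich}, both $u^\circ$ and $u'$ lie in $\cK$. Since $\tau E(u)=E(u')-(1-\tau)E(u^\circ)$,
\[
L\|E(u)\|\leq\frac{\eta}{10\tau}=\frac\eta{10}+\frac{\Delta_t(u)}4\leq\frac\eta{10}+\frac\eta{120}+\frac{\Delta_{t'}(u)}4 .
\]
This completes the induction.
\end{proof}

\section{Proofs of Lower Bounds}
\label{lowproofs}

The fluctuations in the hard systems must be bounded, so Gaussian noise is not available. We use the probability density $q(\zeta)=\cos^2(\pi\zeta/2)$ on $[-1,1]$, extended by zero. The next lemma applies the standard Hellinger and $\chi^2$ methods \cite{Tsy} to adaptively chosen shifts of $q$.

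\begin{lemma}
\label{testing}
Let $\omega$ be uniform on $\{-1,1\}^\ell$, and let $\zeta_1,\ldots,\zeta_H$ have density $q$, all independently. Let $Z_k=\zeta_k+\mu_k(\omega,Z_1,\ldots,Z_{k-1})$, where $|\mu_k|\leq\mu$ and $0<\mu\leq1/4$. Put $I=H\mu^2$. For every measurable function $\hat z$ of $(Z_1,\ldots,Z_H)$ with values in $[-1,1]^\ell$,
\[
\PP(\omega\cdot\hat z\geq\ell/2)\leq\alpha:=\min\big\{1-\tfrac14e^{-20I},\ e^{44I-\ell/16}\big\}.
\]
\end{lemma}

\begin{proof}
Given $\omega$, the observations have a law $P_\omega$ with density $p_\omega=\prod_kq(Z_k-\mu_k)$. Let $A_\omega=\{\omega\cdot\hat z\geq\ell/2\}$.

Since $\int((\sqrt q)')^2=\pi^2/4$, two translates of $\sqrt q$ whose shifts differ by at most $2\mu$ have squared $L^2$ distance at most $\pi^2\mu^2$. Their inner product is thus at least $1-\pi^2\mu^2/2\geq e^{-10\mu^2}$. Integrating out $Z_H,\ldots,Z_1$ in turn gives $\int\sqrt{p_\omega p_{-\omega}}\geq e^{-10I}$. The sets $A_\omega$ and $A_{-\omega}$ are disjoint, so
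\[
P_\omega(A_\omega^c)+P_{-\omega}(A_{-\omega}^c)\geq\int\min(p_\omega,p_{-\omega})\geq\frac12\Big(\int\sqrt{p_\omega p_{-\omega}}\Big)^2\geq\frac12e^{-20I}.
\]
Averaging over $\omega$ proves the first bound.

For the second, work on $[-2,2]$. Put $r=q+\mu^2$, and let $\bar q=r/(1+4\mu^2)$, which is a probability density there. For $|s|\leq\mu$, let $q_s=q(\cdot-s)$. As $\sqrt q$ is $(\pi/2)$-Lipschitz,
\[
|q_s-r|\leq\mu\big(\pi\sqrt q+(1+\pi^2/4)\mu\big)\leq\mu\sqrt{22r}.
\]
Hence $\int q_s^2/r=\int(q_s-r)^2/r+2-\int r\leq1+84\mu^2$, and $\int q_s^2/\bar q\leq e^{88\mu^2}$. Let $\bar P$ have density $\bar p=\prod_k\bar q(Z_k)$. Successive integration gives $\int p_\omega^2/\bar p\leq e^{88I}$. By the Cauchy--Schwarz inequality, $P_\omega(A_\omega)\leq e^{44I}\bar P(A_\omega)^{1/2}$. Since $\bar P$ does not depend on $\omega$, Hoeffding's inequality gives $\EE_\omega\bar P(A_\omega)\leq e^{-\ell/8}$. Jensen's inequality finishes the proof.
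\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
It suffices to treat $n=2$, since further coordinates can be kept constant. We construct a random admissible system, independent of the seed, on which the controller succeeds with probability less than $1-p$. By Fubini's theorem, some realization then has the required property.

\emph{Step 1: The systems.} Put
\[
\gamma=10^{-6},\qquad \eta=\gamma V\theta,\qquad \ell=\lceil m/4\rceil,\qquad K=\lceil\theta/h\rceil,
\]
\[
c(u)=\frac{M_0}4\Big(2+\sum_iu_i\Big),\qquad S=c(\mathbf1),\qquad \rho=S\varepsilon,\qquad D=(2K+1)\rho .
\]
Then $|c(u)|\leq S$, $S\geq V/4$, $\eta\leq S/24$, $m+1\leq5\ell$, and $\theta/h\leq K\leq2\theta/h$. For $m\geq2$ we have $2\ell\leq m$, and we define $z(u)\in[-1,1]^\ell$ by $z_i(u)=(u_{2i-1}-u_{2i})/2$. For $m=1$, let $z(u)=(1-u_1)/2$.

For integers $j\geq0$, call $[j\rho/4,(j+1)\rho/4]$ the $j$-th \emph{cell}. Let $\psi_j$ be the symmetric tent of height $1$ supported on it. Set $w=\sum_j\zeta_j\psi_j$, where the amplitudes $\zeta_j$ have density $q$.

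For integers $r\geq0$, call $[rD,(r+1)D]$ the $r$-th \emph{episode}. Let $\beta_r$ be the symmetric tent of height $1$ supported on $[rD+\rho,(r+1)D]$. Its peak is at $a_r=rD+(K+1)\rho$. Let $\omega^r$ be uniform on $\{-1,1\}^\ell$, with all $\zeta_j$ and $\omega^r$ independent. The system is
\begin{equation}
\label{hard}
\dot x_1=c(u),\qquad
\dot x_2=\frac\eta{KS}\,w(x_1)c(u)+\frac{10\eta}\ell\sum_r\beta_r(x_1)\,\omega^r\cdot z(u),\qquad x(0)=(-St_0,0),
\end{equation}
and we refer to $x_1$ as the \emph{clock}. The goodness function is
\[
G(\phi,v)=L\max\big\{v_1-S,\ \min\{v_2-7\eta,\ v_1-S/4\}\big\},
\]
which has Lipschitz constant $L$.

System \eqref{hard} is control-affine. Each of its fields has a constant first component of size at most $M_0/2$. The second component has size at most $M_0\eta/(2S)+5\eta/\ell\leq27\gamma M_0$ and Lipschitz constant at most
\[
\frac\eta{K\rho}\Big(\frac{4M_0}S+\frac5\ell\Big)\leq4\gamma(m+1)M_1\cdot\frac{41}{m+1}\leq M_1 .
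\]
Every realization is therefore admissible.

\emph{Step 2: Consequences of near-optimality.} Call $u$ \emph{cautious} if $c(u)\geq S-\eta$. A cautious input satisfies
\begin{equation}
\label{cautious}
\|z(u)\|_1\leq\frac12\sum_i(1-u_i)\leq\frac{2\eta}{M_0}\leq10\gamma\ell\theta .
\end{equation}
We need two facts.
\begin{enumerate}[(a)]
\item If $\Delta_t(u)\leq L\eta$, then $c(u)\geq S/5$. If, in addition, $u$ is not cautious and the clock is in episode $r$, then $\omega^r\cdot z(u)\geq\ell/2$.
\item If $x_1(t)=a_r$ and $u$ is cautious, then $\Delta_t(u)\geq2L\eta$, unless $m=1$ and $\omega^r=-1$.
\end{enumerate}
Note that the term containing $w$ in \eqref{hard} has size at most $\eta$. The input $\mathbf1$ has nonnegative goodness, so the input in (a) has goodness at least $-L\eta$. If it is not cautious, this forces $c(u)\geq S/4-\eta\geq S/5$ and $v_2\geq6\eta$. The latter gives $\beta_r(x_1)\,\omega^r\cdot z(u)\geq\ell/2$, proving (a).

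Outside the exceptional case in (b), there is an input $u'$ with $z(u')=\omega^r$ that has exactly $\ell$ entries equal to $-1$ and all others equal to $1$. It satisfies $c(u')=M_0(m+2-2\ell)/4\geq S/3$, and $v_2\geq9\eta$ at the peak. Its goodness there is at least $L\min\{2\eta,S/12\}=2L\eta$. By \eqref{cautious}, a cautious input has $v_2\leq\eta+100\gamma\eta\leq7\eta$, so its goodness is at most $0$. This proves (b).

\emph{Step 3: One episode.} The clock is negative before $t_0$. Let $E_r$ be the event that it reaches $rD$ and that $\Delta(t)\leq L\eta$ for all $t\geq t_0$ before the first hitting time. Then $E_{r+1}\subseteq E_r$. The event $E_r$ is determined by the seed and by the amplitudes and sign vectors to the left of $rD$. Condition on these variables, assume that $E_r$ holds, and write $\omega=\omega^r$. We bound the conditional probability of $E_{r+1}$.

Let $s_k=x_1(k\varepsilon)$, and let $k_0\varepsilon$ be the first sampling instant at or after the hitting time of $rD$. By (a), $s_{k_0}\in[rD,rD+\rho)$, so $\omega$ has not yet affected the state. Let $k_1$ be the first $k\geq k_0$ such that $s_k>a_r$ or $u^{(k)}$ is not cautious. A cautious period advances the clock by between $\rho/2$ and $\rho$. Thus $k_1-k_0\leq2K+3\leq5K$, and the clock stays in episode $r$ up to time $k_1\varepsilon$. Define
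\[
\hat z=z(u^{(k_1)})\ \text{ if }s_{k_1}\leq a_r,\qquad \hat z=-\mathbf1\ \text{ otherwise.}
\]
On $E_{r+1}$ we have $\omega\cdot\hat z\geq\ell/2$. In the first case this follows from (a). In the second, the peak was crossed with a cautious input, so (b) forces $m=1$ and $\omega=-1$.

We now check that $\hat z$ is an estimator covered by Lemma \ref{testing}. For each $k_0\leq k<k_1$, \emph{mark} the first cell $j(k)$ whose left endpoint is at least $s_k$. This cell lies in $[s_k,s_{k+1}]$. Whether a given cell is marked is determined by $\omega$ and the amplitudes to its left. We may therefore generate the amplitudes from left to right, drawing those of marked cells from one i.i.d.\ sequence and the others from a second, independent one. This does not change their joint law with $\omega$. Condition also on the second sequence.

Since $w(x_1)c(u)\,dt=w(x_1)\,dx_1$ and $\int\psi_j=\rho/8$, the increment of $x_2$ in period $k$ is
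\[
\frac{\eta\varepsilon}{8K}Z_k+R_k,\qquad Z_k=\zeta_{j(k)}+\mu_k,\qquad
\mu_k=\frac{80K}{\ell\varepsilon}\,\omega\cdot z(u^{(k)})\int_{k\varepsilon}^{(k+1)\varepsilon}\beta_r(x_1(t))\,dt .
\]
Here $R_k$ comes from unmarked cells and, under our conditioning, is a function of the inputs applied so far. The clock is also a function of those inputs, and $G_t$ does not depend on the run. By induction, the samples and inputs up to index $k_1$ are functions of the preceding $Z_k$, and these functions do not involve $\omega$. The same is then true of $\hat z$. By \eqref{cautious} and \eqref{range},
\[
|\mu_k|\leq800\gamma K\theta\leq\mu:=1600\gamma\theta^2/h\leq1/4 .
\]
Pad the sequence $(Z_k)$ to length $H=5K$ with unshifted independent draws from $q$. Lemma \ref{testing} applies with
\begin{equation}
\label{info}
I=5K\mu^2\leq10(1600\gamma)^2\,\theta^5/h^3\leq(m+\Lambda)/20000 .
\end{equation}
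Removing the conditioning, we obtain $\PP(E_{r+1})\leq\alpha\,\PP(E_r)$.

\emph{Step 4: Many episodes.} Let $J=\lceil(T/\varepsilon)^{1/4}\rceil\geq128$. Suppose that $\Delta(t)\leq L\eta$ on $[t_0,T]$. We have $x_1(t_0)\geq-2St_0$, and by (a) the clock has speed at least $S/5$ on $[t_0,T]$. It therefore reaches $JD$ no later than
\[
11t_0+5J(2K+1)\varepsilon\leq36J\varepsilon h^{-1/2}\leq T .
\]
Here we used $t_0\leq\varepsilon h^{-1/2}$, $2K+1\leq5h^{-1/2}$, and the assumption on $T$. Success thus implies $E_J$, and has probability at most $\alpha^J$. There are three cases.
\begin{itemize}
\item If $\Lambda\leq m$, then \eqref{info} gives $44I\leq m/128$. Since $\ell/16\geq m/64$, we get $\alpha^J\leq e^{-Jm/128}\leq e^{-1}<1-p$.
\item If $m<\Lambda<\infty$, then \eqref{info} gives $20I\leq\Lambda/8$. Since $T/\varepsilon\geq2^{28}$, we get $J(1-\alpha)\geq\frac14(T/\varepsilon)^{1/8}p^{1/8}>2p$. Hence $\alpha^J<e^{-2p}\leq1-p$.
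\item If $\Lambda=\infty$, then $p=0$. The number $I=5K\mu^2$ is finite, so $\alpha^J<1$.
\end{itemize}
In every case the probability of success is less than $1-p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lowerconc}]
Again take $n=2$, and let $\ell=\lceil m/2\rceil$. For $\omega\in[-1,1]^\ell$ and $s^*\in\RR$, consider the admissible system
\[
\dot x_1=c(u):=\frac{M_0}2\Big(1+\sum_{i>\ell}u_i\Big),\qquad \dot x_2=\beta(x_1)\sum_{i\leq\ell}\omega_iu_i,\qquad \beta(s)=\min\{M_0,M_1(s-s^*)_+\}.
\]
With $S=c(\mathbf1)\geq V/4$, we have
\[
\Delta_t(u)=\frac L2\Big(S-c(u)+\beta(x_1(t))\Big(\|\omega\|_1-\sum_{i\leq\ell}\omega_iu_i\Big)\Big).
\]
Let $u^{(k)}$ be the inputs chosen by the controller when $\omega=0$; this run does not depend on $s^*$. If $c(u^{(k)})<S/2$ for some $k\geq m+1$, then $\Delta(k\varepsilon)\geq LV/16$, which suffices by \eqref{small}. Otherwise $x_1\to\infty$, and we can choose $k_0\geq m+1$ such that $s^*:=x_1(k_0\varepsilon)$ is at least every earlier value of $x_1$.

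Let $K=\lceil\ell/2\rceil$ and $k_1=k_0+K-1$. Consider the polytope of all $\omega\in[-1,1]^\ell$ satisfying the $K-1$ equations
\[
\sum_{i\leq\ell}\omega_iu_i^{(k)}=0,\qquad k_0\leq k<k_1 .
\]
A vertex $\omega$ of this polytope has at least $\ell-K+1$ coordinates equal to $\pm1$. Thus $\|\omega\|_1\geq\ell/2\geq(m+1)/6$. Replacing $\omega$ by $-\omega$ if necessary, we may assume that $\sum_{i\leq\ell}\omega_iu_i^{(k_1)}\leq0$.

For this $\omega$, the run coincides with the run for $\omega=0$ up to time $k_1\varepsilon$. The controller therefore applies the same input $u^{(k_1)}$. At $t=(k_1+\frac12)\varepsilon$ we have $x_1(t)-s^*\geq KS\varepsilon/4$. Since $K\geq(m+1)/6$ and $Vh\leq M_0$, it follows that $\beta(x_1(t))\geq Vh/96$. Hence
\[
\Delta(t)\geq\frac L2\cdot\frac{Vh}{96}\cdot\frac{m+1}6=\frac{L(m+1)Vh}{1152}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{OIT}
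M.~Ornik, A.~Israel, and U.~Topcu, ``Control-oriented learning on the fly,'' arXiv:1709.04889, 2017.

\bibitem{OCIT}
M.~Ornik, S.~Carr, A.~Israel, and U.~Topcu, ``Control-oriented learning on the fly,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~11, pp. 4800--4807, 2020.

\bibitem{Ge}
D.~Ge, M.~Ornik, and U.~Topcu, ``Robust myopic control for systems with imperfect observations,'' arXiv:1811.09000, 2018.

\bibitem{Meng}
Y.~Meng, T.~Shafa, J.~Wei, and M.~Ornik, ``Online learning and control synthesis for reachable paths of unknown nonlinear systems,'' arXiv:2403.03413, 2024.

\bibitem{Dje}
F.~Djeumou, A.~P. Vinod, E.~Goubault, S.~Putot, and U.~Topcu, ``On-the-fly control of unknown systems: From side information to performance guarantees through reachability,'' arXiv:2011.05524, 2020.

\bibitem{Vin}
A.~P. Vinod, A.~Israel, and U.~Topcu, ``On-the-fly control of unknown nonlinear systems with sublinear regret,'' arXiv:2206.11103, 2022.

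\bibitem{Spall}
J.~C. Spall, ``Multivariate stochastic approximation using a simultaneous perturbation gradient approximation,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~3, pp. 332--341, 1992.

\bibitem{Gra02}
O.~N. Granichin, ``Randomized algorithms for stochastic approximation under arbitrary disturbances,'' \emph{Autom. Remote Control}, vol.~63, no.~2, pp. 209--219, 2002.

\bibitem{GraAme}
O.~Granichin and N.~Amelina, ``Simultaneous perturbation stochastic approximation for tracking under unknown but bounded disturbances,'' \emph{IEEE Trans. Autom. Control}, vol.~60, no.~6, pp. 1653--1658, 2015.

\bibitem{KW}
J.~Kiefer and J.~Wolfowitz, ``The equivalence of two extremum problems,'' \emph{Canad. J. Math.}, vol.~12, pp. 363--366, 1960.

\bibitem{AK}
B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, no.~1, pp. 97--114, 2008.

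\bibitem{LS}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{Tsy}
A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{BGZ}
O.~Besbes, Y.~Gur, and A.~Zeevi, ``Optimal exploration-exploitation in a multi-armed-bandit problem with non-stationary rewards,'' arXiv:1405.3316, 2014.

\bibitem{Pin}
I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, no.~4, pp. 1679--1706, 1994.

\end{thebibliography}

\end{document}
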